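# Risk-Averse Influence Maximization without Portfolios: Nearly Matching a (1 − 1/e)-Thinned Optimum in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seed set with a large expected cascade may still fail often. Risk measures such as value at risk (VaR) and conditional value at risk (CVaR) are not submodular, which has led to optimizing portfolios of seed sets instead of a single set. We show that a single set admits a guarantee on its entire distribution, if the usual loss of $1/e$ is charged to the seeds.

Thin any set of $k$ seeds by keeping each one independently with probability $1-1/e$. For every fixed $\epsilon>0$, our randomized algorithm lists sets of at most $k$ seeds, one of which stochastically dominates the thinned set in cascade size, up to a factor $1-\epsilon$ in size and an additive $\epsilon$ in probability. Hence we can compete with the best thinned set under any efficiently computable monotone criterion, with the same errors.

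The running time is quasi-polynomial for triggering models, including the independent cascade and linear threshold models, and polynomial for undirected independent cascades. For directed independent cascades, the rate $1-1/e$ is optimal unless NP has randomized quasi-polynomial algorithms.

## 1. INTRODUCTION

In viral marketing, a company gives a product to a few members of a social network and relies on word of mouth to reach the others. Kempe, Kleinberg, and Tardos [11] posed the choice of these members as *influence maximization*: find $k$ seeds that maximize the expected cascade size. This expectation is monotone and submodular in the standard diffusion models, so the greedy algorithm attains a $(1-1/e)$-approximation.

An expectation says little about a campaign that is run once. The company may care about the worst five percent of outcomes, or about the probability of passing a tipping point. Such objectives are not submodular, since two seeds may pass a threshold that neither passes alone. Maehara [13] showed that the CVaR of a general stochastic submodular function admits no efficient multiplicative approximation, under a complexity assumption.

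Ohsaka and Yoshida [14] therefore enlarged the solution space to *portfolios*, whose payoff is a weighted average of the cascade sizes of many seed sets. The averaging reduces risk, but it is unavailable to a company that has to choose one set. Sampling a set from the portfolio does not preserve its CVaR. The question behind their work thus remains: what can be guaranteed about the risk of a single set of $k$ seeds?

### 1.1 Our contributions

For a set $S^*$, let $S^*_p$ be the random subset that keeps each element independently with probability $p$. Let $R(S)$ be the cascade size of $S$. By submodularity, $S^*_{1-1/e}$ retains on average at least a $1-1/e$ fraction of the cascade of $S^*$. It is therefore a natural distributional counterpart of the classical benchmark.

Fix $\epsilon>0$. Our main result (Theorem 5.1) is an algorithm that lists seed sets of size at most $k$. For any $S^*$ of size at most $k$, with high probability, some listed set $S$ satisfies

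$$\Pr[R(S)\ge(1-\epsilon)t]\ \ge\ \Pr[R(S^*_{1-1/e})\ge t]-\epsilon\qquad\text{for every } t.$$

The running time is $n^{O_\epsilon(\log n)}$ for triggering models on $n$ vertices, and $n^{O_\epsilon(1)}$ for the undirected independent cascade (IC) model. We use no extra seeds and assume nothing about concentration. The theorem has the following consequences and limits.

- **All monotone criteria.** In the same time we find one set that competes with the best thinned set under a given efficiently computable monotone criterion (Corollary 6.1). For example, for $\alpha>\epsilon$,
$$\mathrm{CVaR}_\alpha(R(S))\ge(1-\epsilon)(1-\epsilon/\alpha)\max_{|S^*|\le k}\mathrm{CVaR}_{\alpha-\epsilon}(R(S^*_{1-1/e})).$$
- **A guarantee against the unthinned optimum.** In the IC model, suppose that some $k$ seeds reach $t$ vertices with probability $1-\alpha$. Then we find at most $k$ seeds that reach $(1/2-\epsilon)t$ vertices with probability at least $1-\sqrt\alpha-\epsilon$ (Corollary 6.2). In comparison, a $(1-1/e)$-approximation of $\mathbf E\min\{R(S),t\}$ allows failure probability $1/e$ even when $\alpha=0$.
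- **Optimality.** For directed IC, the rate $1-1/e$ cannot be raised, for VaR or CVaR at any fixed level, unless NP has randomized quasi-polynomial algorithms (Proposition 6.3). If the Small-Set Expansion Hypothesis also holds, the theorem fails for arbitrarily correlated edges (Proposition 6.4), even though cascade sizes remain submodular there.

The constants hidden in $O_\epsilon(\cdot)$ are doubly exponential in a polynomial of $1/\epsilon$. Thus the result concerns approximability at constant risk levels, and it is not a practical method.

We use multiplicative weights over the vertices. The objective is not concave, and the direction in which we should move depends on the unknown benchmark. We show that a useful direction can be computed from one partially revealed cascade, together with the constantly many benchmark seeds in its revealed part. These seeds can be guessed.

The danger is that the revealed part makes a few unlikely vertices look very valuable, so that the direction has huge entries. Our main tool, a probabilistic *anti-isolation lemma* (Lemma 5.7), shows that such entries can be capped at little cost in every network.

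### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 replaces the cascade size by a constant number of sinks. Section 5 presents and analyzes the algorithm. Section 6 derives its consequences and limits, and Section 7 concludes.

## 2. RELATED WORK

Ohsaka and Yoshida [14] computed a portfolio whose normalized CVaR is within $1/e+\epsilon$ of the optimum. Wilder [20] obtained a factor $1-1/e$, up to a small additive error, and Soma and Yoshida [19] gave an online version. These guarantees concern averages of seed sets. Neither they nor ours imply the other.

For single sets, Zhang et al. [21] studied the smallest seed set that reaches a threshold with a given probability. Their bound has a logarithmic factor in the number of seeds and an additive error governed by the standard deviations of certain cascades. They also proved that approximating a quantile at an exactly prescribed level is #P-hard, even for a given seed set. Simpson et al. [18] proved further hardness results for tail objectives. Zhou and Tokekar [22] gave a greedy algorithm for submodular CVaR whose guarantee has an additive term depending on curvature. He and Kempe [10] used a logarithmic factor more seeds for the related robust problem. In contrast, we keep the budget and control all quantiles at once. Our diffusion remains submodular; for non-submodular diffusions, see the hardness results in [17].

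Several of our ingredients are known. Including each element with probability $1-e^{-x_v}$ is the Poisson rounding of Dughmi, Roughgarden, and Yan [5]. It makes expected coverage concave in $x$, but our objectives do not become concave. Sampling followed by exhaustive guessing goes back to [3, 12], and our sinks are the ghost vertices of percolation theory [1].

Lemma 5.7 is named after the combinatorial anti-isolation lemma for small directed cuts, due to Marx (see [15]). Its proof is different and adapts the stopping argument of reverse $L\log L$ martingale inequalities [9].

## 3. PRELIMINARIES

Let $\Delta_V$ be the set of probability vectors on $V$. For $x\in\mathbb R_+^V$ and $A\subseteq V$, we write $x(A)=\sum_{v\in A}x_v$. Arithmetic on reals has unit cost.

We use Hoeffding's inequalities and the Efron–Stein inequality [4]. The latter states that, if a random set $A$ contains each $v$ independently with probability $p_v$, then every set function $h$ satisfies

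$$\mathrm{Var}\,h(A)\le\sum_v p_v(1-p_v)\,\mathbf E\big[(h(A\cup\{v\})-h(A\setminus\{v\}))^2\big].$$

### 3.1 Risk measures and stochastic dominance

For a profit $X\ge0$ and $\alpha\in(0,1)$, let

$$\mathrm{VaR}_\alpha(X)=\inf\{t:\Pr[X\le t]\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_0^\alpha\mathrm{VaR}_u(X)\,du.$$

We say that $Y$ *dominates* $X$ if $\Pr[Y\ge t]\ge\Pr[X\ge t]$ for all $t$. A *monotone criterion* is a function $\Phi$ of distributions such that $\Phi(Y)\ge\Phi(X)$ whenever $Y$ dominates $X$. Examples are VaR, CVaR, threshold probabilities, and expectations of nondecreasing utilities.

**Definition 3.1.** *For $X,Y\ge0$, we write $Y\succeq_\epsilon X$ if $\Pr[Y\ge(1-\epsilon)t]\ge\Pr[X\ge t]-\epsilon$ for all $t$.*

Equivalently, $Y$ dominates the nonnegative variable $X^{\downarrow\epsilon}$ defined by

$$\Pr[X^{\downarrow\epsilon}\ge(1-\epsilon)t]=\max\{\Pr[X\ge t]-\epsilon,0\}\qquad(t>0).$$

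For $\alpha>\epsilon$, the definitions give

$$\begin{aligned}\mathrm{VaR}_\alpha(X^{\downarrow\epsilon})&=(1-\epsilon)\mathrm{VaR}_{\alpha-\epsilon}(X),\\ \mathrm{CVaR}_\alpha(X^{\downarrow\epsilon})&=(1-\epsilon)(1-\epsilon/\alpha)\mathrm{CVaR}_{\alpha-\epsilon}(X).\end{aligned}\tag{1}$$

### 3.2 Influence spread

A diffusion model is a random digraph $H$ of *live* edges on a set $V$ of $n$ vertices. The cascade size $R(S)$ is the number of vertices of $V$ reachable from $S$ in $H$. We consider two classes of models.

- In a *triggering model* [11], the sets of live edges entering distinct vertices are independent. We assume that each can be sampled in polynomial time. The linear threshold model is an example. So is the IC model, in which all edges are independent.
- In the *undirected IC model*, each undirected edge is live independently, and a live edge can be used in both directions.

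Both classes have the following property.

> **(L)** For every vertex set $W$, the live edges with head in $W$ are independent of the graph $H-W$.

### 3.3 Thinned seed sets

For $x\in\mathbb R_+^V$, let $Z(x)$ contain each $v$ independently with probability $1-e^{-x_v}$, independently of $H$. Then $\Pr[Z(x)\cap A=\emptyset]=e^{-x(A)}$. If $x$ is the indicator vector of $S^*$, then $Z(x)$ is distributed as $S^*_{1-1/e}$.

## 4. APPROXIMATION OF CASCADE SIZES BY SINKS

A *sink* is an added vertex that has no outgoing edges, cannot be a seed, and is not counted in $R(S)$. Each edge from $V$ to a sink is live with a given probability, independently of everything else. Adding sinks preserves (L).

For a set $M$ of sinks, let $I(S)\subseteq M$ be the set of sinks reached by $S$. A *test* is a nondecreasing function $\phi:2^M\to\{0,1\}$. We write $f_\phi(S)=\mathbf E\,\phi(I(S))$.

**Lemma 4.1.** *Let $t\ge1$ and $\epsilon\in(0,1)$. Add $s=\lceil15\epsilon^{-2}\ln(1/\epsilon)\rceil$ sinks, each joined from every vertex of $V$ with probability $1-e^{-1/t}$. There is a test $\phi$ on these sinks such that, for every $S\subseteq V$,*

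$$\Pr[R(S)\ge t]-\epsilon\ \le\ f_\phi(S)\ \le\ \Pr[R(S)\ge(1-\epsilon)t]+\epsilon.$$

*Proof.* Given the live edges inside $V$, the sinks are reached independently with probability $1-e^{-R(S)/t}$. This is at least $1-1/e$ if $R(S)\ge t$, and at most $1-1/e-\epsilon/e$ if $R(S)<(1-\epsilon)t$. Let $\phi=1$ when the fraction of reached sinks is at least $1-1/e-\epsilon/(2e)$. By Hoeffding's inequality, $\phi$ errs in either case with probability at most $\exp(-s\epsilon^2/(2e^2))\le\epsilon$. □

## 5. DOMINATING A THINNED SEED SET

In this section, we prove the following.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$, there are a constant $k_0(\epsilon)$ and a randomized algorithm with the following guarantee. Given a triggering or undirected IC model, an integer $1\le k\le n$, and $\delta\in(0,1/2)$, it outputs a list of seed sets of size at most $k$.*

*Fix any $x^*\in\mathbb R_+^V$ with $x^*(V)\le k$. If $k<k_0(\epsilon)$, assume also that $x^*$ has at most $k$ nonzero entries. Then, with probability at least $1-\delta$, some listed set $S$ satisfies*

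$$R(S)\succeq_\epsilon R(Z(x^*)).$$

*The running time is $n^{O_\epsilon(\log n)}\log(1/\delta)$ for triggering models and $n^{O_\epsilon(1)}\log(1/\delta)$ for the undirected IC model.*

The indicator vector of a set of at most $k$ vertices always qualifies. We recall the multiplicative weights update in Section 5.1, give the algorithm in Section 5.2, and construct its oracle in Section 5.3.

### 5.1 Multiplicative weights update

Let $\mathrm{KL}$ denote relative entropy. We need one standard step of the multiplicative weights analysis [2].

**Lemma 5.2.** *Let $\pi,\pi^*\in\Delta_V$, with $\pi$ positive. Let $w\in[0,1]^V$ satisfy $\langle w,\pi^*-\pi\rangle\ge\rho>0$, and let $\pi'_v\propto\pi_ve^{\rho w_v}$. Then $\mathrm{KL}(\pi^*\|\pi')\le\mathrm{KL}(\pi^*\|\pi)-\rho^2/2$.*

*Proof.* The decrease equals $\rho\langle w,\pi^*\rangle-\ln\sum_v\pi_ve^{\rho w_v}$. By Hoeffding's lemma, the logarithm is at most $\rho\langle w,\pi\rangle+\rho^2/8$. □

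### 5.2 Our algorithm

Fix a model with a set $M$ of $m$ sinks, and fix $\epsilon\in(0,1)$. We treat $m$ and $\epsilon$ as constants. Put

$$\eta=\frac{\epsilon}{10m},\qquad\beta=\frac{3m}{\eta k},\qquad\kappa=(1-2\eta)k.$$

Note that $\beta k$ is a constant. We first spend a small part of the budget so that no single vertex matters much.

**Lemma 5.3.** *In polynomial time, we can compute a set $S_0$ of size at most $\eta k$ that, with probability at least $0.95$, satisfies*

$$\Pr[a\in I(\{v\})\setminus I(S_0)]\le\beta\qquad\text{for all }v\in V,\ a\in M.\tag{2}$$

*Proof.* Start with $S_0=\emptyset$, and estimate all the probabilities in (2) within $\beta/3$ by sampling. If an estimate exceeds $2\beta/3$, add its vertex to $S_0$ and repeat, making at most $\lfloor\eta k\rfloor$ additions. Polynomially many samples make all estimates accurate with probability $0.95$.

In that case, each addition raises $\mathbf E|I(S_0)|\le m$ by more than $\beta/3$. Hence fewer than $3m/\beta=\eta k$ additions are ever called for, and (2) holds at the end. □

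Assume (2) from now on, and define $F_\phi(x)=\mathbf E f_\phi(S_0\cup Z(x))$. We call $\pi\in\Delta_V$ *adequate for* $\pi^*\in\Delta_V$ if

$$F_\phi(\kappa\pi)\ge F_\phi(\kappa\pi^*)-\epsilon\qquad\text{for every test }\phi.$$

Since $\pi^*$ is unknown, we let the oracle propose several directions.

**Definition 5.4 (List oracle).** *A $\rho$-list oracle is a randomized algorithm that, given $\pi\in\Delta_V$, outputs a list of vectors in $[0,1]^V$ with the following property. For every fixed $\pi^*$ for which $\pi$ is not adequate, with probability at least $\rho$, some listed $w$ satisfies $\langle w,\pi^*-\pi\rangle\ge\rho$.*

We defer the proof of the next theorem to Section 5.3.

**Theorem 5.5.** *Under (2), there is a polynomial-time $\rho$-list oracle for a constant $\rho=\rho(m,\epsilon)>0$. For the undirected IC model, its list has constant size.*

Our algorithm follows all proposed directions.

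**Algorithm 1**

1. Compute $S_0$ by Lemma 5.3. Set $T=\lceil20\rho^{-3}\ln n\rceil$.
2. Create a tree whose root is the uniform vector in $\Delta_V$.
3. At each node $\pi$ of depth less than $T$, call the oracle with fresh randomness. For each listed $w$, and for $w=0$, create a child $\pi'$ with $\pi'_v\propto\pi_ve^{\rho w_v}$.
4. At each node $\pi$, sample $S=S_0\cup Z(\kappa\pi)$, and output $S$ if $|S|\le k$. Also output $S_0$.

**Lemma 5.6.** *Suppose that $k$ exceeds a constant depending on $m$ and $\epsilon$. For every fixed $\pi^*\in\Delta_V$, with probability at least $1/2$, Algorithm 1 outputs a set $S$ such that*

$$f_\phi(S)\ge\mathbf E f_\phi(Z(k\pi^*))-3\epsilon\qquad\text{for every test }\phi.$$

*The running time is $n^{O(\log n)}$, and $n^{O(1)}$ for the undirected IC model.*

*Proof.* We first find an adequate node. Walk down from the root until reaching an adequate node or depth $T$. At each step, follow a listed vector with $\langle w,\pi^*-\pi\rangle\ge\rho$ if there is one, and call the step successful. Otherwise, follow $w=0$.

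The relative entropy starts at no more than $\ln n$. By Lemma 5.2, at most $2\rho^{-2}\ln n$ steps succeed. Each step succeeds with conditional probability at least $\rho$, so the expected length of the walk is at most $2\rho^{-3}\ln n$. By Markov's inequality, the walk ends at an adequate node $\pi$ with probability at least $0.9$.

Next, consider the set $S$ sampled at this node. The size of $Z(\kappa\pi)$ has mean and variance at most $\kappa$. Hence $\Pr[|S|>k]\le1/(\eta^2k)$. By (2), adding one vertex to a superset of $S_0$ changes $f_\phi$ by at most $m\beta$. The Efron–Stein inequality gives

$$\mathrm{Var}\,f_\phi(S)\le k(m\beta)^2=O(1/k).$$

There are constantly many tests. Thus, for large $k$, Chebyshev's inequality shows that with probability at least $0.95$ we have $|S|\le k$ and, for all $\phi$,

$$f_\phi(S)\ge F_\phi(\kappa\pi)-\epsilon\ge\mathbf E f_\phi(Z(\kappa\pi^*))-2\epsilon.$$

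Finally, couple the benchmark sets so that $Z(\kappa\pi^*)\subseteq Z(k\pi^*)$. Fix $H$ and a sink, and let $\lambda$ be the $\pi^*$-mass of the vertices that reach it. The probability that only the larger set reaches this sink is

$$e^{-\kappa\lambda}-e^{-k\lambda}\le(k-\kappa)\lambda e^{-\kappa\lambda}\le\frac{k-\kappa}{e\kappa}\le\eta.$$

So replacing $\kappa$ by $k$ in the benchmark costs at most $m\eta\le\epsilon$.

The total failure probability, including that of Lemma 5.3, is at most $0.2$. The time bounds hold because the tree has depth $O(\log n)$ and polynomial, respectively constant, degree. □

*Proof of Theorem 5.1.* If $k<k_0(\epsilon)$, list all sets of size at most $k$. The support of $x^*$ is one of them, and it contains $Z(x^*)$.

Otherwise, we may assume $x^*=k\pi^*$ with $\pi^*\in\Delta_V$, since increasing $x^*$ only strengthens the claim. Let $\epsilon'=\epsilon/6$ and $q=\lceil1/\epsilon'\rceil$. For every tuple $(t_1,\dots,t_q)\in\{1,\dots,n\}^q$, add the sinks of Lemma 4.1 for each $t_i$, with accuracy $\epsilon'$. Run Algorithm 1 with accuracy $\epsilon'$ independently $\lceil\log_2(1/\delta)\rceil$ times, and list all outputs. The number of sinks depends only on $\epsilon$. This determines $k_0(\epsilon)$ and gives the running times.

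Let $X=R(Z(x^*))$. Consider the tuple in which $t_i$ is the largest positive integer with $\Pr[X\ge t_i]\ge i/q$, or $t_i=1$ if there is none. Let $\phi_i$ be the corresponding tests. With probability at least $1-\delta$, some run for this tuple outputs a set $S$ as in Lemma 5.6.

Given $t>0$, put $i=\lfloor q\Pr[X\ge t]\rfloor$. If $i=0$, then $\Pr[X\ge t]<\epsilon$ and there is nothing to prove. Otherwise $t_i\ge t$, and

$$\begin{aligned}\Pr[R(S)\ge(1-\epsilon)t]&\ge f_{\phi_i}(S)-\epsilon'\ \ge\ \mathbf E f_{\phi_i}(Z(x^*))-4\epsilon'\\&\ge\Pr[X\ge t_i]-5\epsilon'\ \ge\ \Pr[X\ge t]-6\epsilon'.\qquad\square\end{aligned}$$

### 5.3 Implementation of the oracle

For a set $A$ of sinks, let $C$ be the set of vertices that reach $A$ in $H$, including $A$ itself. The *record of $A$*, denoted by $\mathcal F$, consists of $C$, the status of all edges with head in $C$, and the status of all edges from $C$ to sinks. We can sample $H$ given $\mathcal F$ by keeping the recorded edges and resampling the others.

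Suppose that every vertex has a small chance of reaching another sink $b$. The next lemma says that the record of $A$ rarely singles out vertices outside $C$ whose chance is much larger.

**Lemma 5.7 (Anti-isolation).** *Let $A\subseteq M$ and $b\in M\setminus A$, and let $Y\subseteq V$ be the set of vertices that reach $b$. Let $x^*\in\mathbb R_+^V$, and let $\mathcal S$ be a family of subsets of $V$, closed under taking subsets, whose members have $x^*$-mass at most $K$. Suppose that $\Pr[v\in Y,\ Y\in\mathcal S]\le\beta$ for every $v\in V$. Define*

$$\mu_v=\Pr[v\in Y\setminus C,\ Y\in\mathcal S\mid\mathcal F].$$

*Then, for every $B>1$,*

$$\mathbf E\sum_{v\in V}x^*_v\,\mu_v\,\mathbf 1[\mu_v>B\beta]\le\frac{K}{\ln B}.$$

*Proof.* For a fixed vertex set $W$ with $b\notin W$, let $Y(W)$ be the set of vertices of $V\setminus W$ that reach $b$ in $H-W$. Define the deterministic quantity

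$$y_v(W)=\Pr[v\in Y(W),\ Y(W)\in\mathcal S].$$

We explore $C$ one vertex at a time. Let $W_0=\emptyset$. Obtain $W_{i+1}$ from $W_i$ by adding the first vertex outside $W_i$, in a fixed order, that lies in $A$ or has a live edge into $W_i$. If there is none, let $W_{i+1}=W_i$. Then $W_{n+m}=C$.

Let $\mathcal F_i$ consist of $W_0,\dots,W_i$ and the status of the edges with head in $W_i$. Note that $W_{i+1}$ is already determined by $\mathcal F_i$. Put $y_v^*=\max_i y_v(W_i)$, which is determined by $\mathcal F$. We establish three bounds.

First, let $\mathcal E_v$ be the event that $v\in Y\setminus C$ and $Y\in\mathcal S$. On $\mathcal E_v$, no path from $v$ meets $C$, because otherwise $v$ would belong to $C$. Hence $v\in Y(W_i)\subseteq Y$, and so $Y(W_i)\in\mathcal S$, for every $i$.

An outcome of $\mathcal F_i$ with $W_i=W$ is an event determined by the edges with head in $W$. By (L), conditioning on it leaves the distribution of $H-W$ unchanged. The same holds for $\mathcal F$ and $H-C$, since the edges from $C$ to sinks are independent of all other edges. Therefore,

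$$\Pr[\mathcal E_v\mid\mathcal F_i]\le y_v(W_i),\qquad\mu_v\le y_v(C)\le y_v^*.\tag{3}$$

Second, fix an outcome of the chain $(W_i)$. Let $Y'(W_i)$ be defined like $Y(W_i)$, but in an independent copy of $H$. These sets are nested, so the union of those that belong to $\mathcal S$ has $x^*$-mass at most $K$. This union contains $v$ with probability at least $y_v^*$. Thus, for every outcome of the chain,

$$\sum_v x_v^*\,y_v^*\le K.\tag{4}$$

Third, let $z\ge\beta$. On the event $y_v^*>z$, let $j\ge0$ be the first index with $y_v(W_{j+1})>z$. Since $y_v(W_0)\le\beta$, this index exists and satisfies $y_v(W_j)\le z$. The event that $j$ exists and equals $i$ is determined by $\mathcal F_i$. Applying (3) on this event and summing over $i$, we obtain

$$\Pr[\mathcal E_v,\ y_v^*>z]\le z\Pr[y_v^*>z].\tag{5}$$

For $z\in[\beta,B\beta]$, (3) and (5) now give

$$\mathbf E\big[\mu_v\mathbf 1[\mu_v>B\beta]\big]\le\mathbf E\big[\mu_v\mathbf 1[y_v^*>z]\big]=\Pr[\mathcal E_v,\ y_v^*>z]\le z\Pr[y_v^*>z].$$

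Dividing by $z$ and integrating over $[\beta,B\beta]$ yields

$$\ln B\cdot\mathbf E\big[\mu_v\mathbf 1[\mu_v>B\beta]\big]\le\mathbf E\,y_v^*.$$

Multiply by $x_v^*$, sum over $v$, and apply (4). □

We next split the gap between two seeding vectors into pieces to which this lemma applies. Let $D_H=M\setminus I(S_0)$ be the set of sinks that $S_0$ misses. The *type* of $v\in V$ is $I(\{v\})\cap D_H$. Let $V_\tau$ be the random set of vertices of type $\tau$. Then $I(S_0\cup S)$ is the union of $M\setminus D_H$ and the types of the vertices in $S$.

Fix a linear order $\prec$ on the nonempty subsets of $M$ such that $\sigma\subsetneq\tau$ implies $\sigma\prec\tau$. For $S\subseteq V$, let $J_{\prec\tau}(S)$ be the union of the types $\sigma\prec\tau$ that occur in $S$. Define $J_{\succ\tau}(S)$ in the same way.

Let $x=\kappa\pi$ and $x^*=\kappa\pi^*$. Let $Z=Z(x)$, $Z^*=Z(x^*)$, and $H$ be independent. For a test $\phi$, sets $\emptyset\ne\tau\subseteq D\subseteq M$, and $L\subseteq V$, define

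$$J=(M\setminus D)\cup J_{\prec\tau}(Z)\cup J_{\succ\tau}(L),$$

$$c_{\phi,D,\tau}(L)=\mathbf 1[D_H=D]\,\big(\phi(J\cup\tau)-\phi(J)\big)\in\{0,1\}.$$

**Lemma 5.8.** *For every test $\phi$,*

$$F_\phi(x^*)-F_\phi(x)=\sum_{\emptyset\ne\tau\subseteq D\subseteq M}\mathbf E\Big[c_{\phi,D,\tau}(Z^*)\big(e^{-x(V_\tau)}-e^{-x^*(V_\tau)}\big)\Big].$$

*Proof.* Fix $H$. Starting from $S_0\cup Z^*$, replace $Z^*\cap V_\tau$ by $Z\cap V_\tau$ for one type at a time, in the order $\prec$. Only types $\tau\subseteq D_H$ occur, and vertices of empty type have no effect.

When $\tau$ is processed, $S_0$ and the seeds of the other types reach the set $J$ with $D=D_H$ and $L=Z^*$. This set is independent of the seeds in $V_\tau$. The probability of having a seed in $V_\tau$ changes from $1-e^{-x^*(V_\tau)}$ to $1-e^{-x(V_\tau)}$. Sum the resulting differences and average over $H$. □

The order of the types matters for the following reason. Let $C$ and $\mathcal F$ refer to $A=D\setminus\tau$. A type $\sigma\succ\tau$ is not contained in $\tau$. So, when $D_H=D$, every vertex of such a type lies in $C$, whereas $V_\tau$ is disjoint from $C$. In particular,

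$$c_{\phi,D,\tau}(Z^*)=c_{\phi,D,\tau}(Z^*\cap C).\tag{6}$$

Thus we only need to guess the benchmark seeds inside the record. Define the constants

$$\gamma=\frac{\epsilon}{4\cdot3^m},\qquad K=\Big\lceil\frac{4m\beta k}{\gamma}\Big\rceil,\qquad B=e^{K/\gamma},\qquad\rho=\frac{\gamma}{2B\beta k}.$$

**Algorithm 2** (input: $\pi\in\Delta_V$)

For every test $\phi$ and every pair $\emptyset\ne\tau\subseteq D\subseteq M$:

1. Sample the record $\mathcal F$ of $D\setminus\tau$, with its set $C$.
2. For every $L\subseteq C\cap V$ with $|L|\le K$, consider the vector $w(L)$ given by
$$\theta_v(L)=\mathbf E\big[c_{\phi,D,\tau}(L)\,e^{-x(V_\tau)}\,\mathbf 1[v\in V_\tau]\ \big|\ \mathcal F\big],\qquad w_v(L)=\min\Big\{\frac{\theta_v(L)}{B\beta},1\Big\}.$$
3. Estimate each $\theta_v(L)$ by sampling $Z$ and the unrecorded edges, and list the resulting estimates of the vectors $w(L)$.

We take enough samples that, with probability at least $1/2$ given the records, all $\theta_v(L)$ are estimated within $B\beta\rho/2=\gamma/(4k)$. Polynomially many samples suffice.

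*Proof of Theorem 5.5.* Algorithm 2 runs in polynomial time because $K$ is a constant. Suppose that $\pi$ is not adequate for $\pi^*$. The sum in Lemma 5.8 has at most $3^m$ terms. Hence, by (6), there are $\phi,D,\tau$ such that

$$\mathbf E\Big[c_{\phi,D,\tau}(L^*)\big(e^{-x(V_\tau)}-e^{-x^*(V_\tau)}\big)\Big]\ge4\gamma,\qquad\text{where }L^*=Z^*\cap C.\tag{7}$$

*Linearization.* Let $U$ be the set of vertices of nonempty type. By (2), both $x^*(U)$ and $|Z^*\cap U|$ have expectation at most $m\beta k$. Let $\mathcal B$ be the event that one of them exceeds $K$. Markov's inequality gives $\Pr[\mathcal B]\le\gamma/2$. Put

$$g=\mathbf 1[|L^*|\le K]\;c_{\phi,D,\tau}(L^*)\;e^{-x(V_\tau)}\in[0,1].$$

When $D_H=D$, we have $L^*\subseteq Z^*\cap U$. Also, $e^{-r}-e^{-r'}\le e^{-r}(r'-r)$ for all reals $r,r'$. So outside $\mathcal B$, the integrand in (7) is at most $g\cdot(x^*(V_\tau)-x(V_\tau))$. On $\mathcal B$, both that integrand and $g\cdot x(V_\tau)$ are at most $1$. It follows that

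$$\mathbf E\big[g\,\mathbf 1[x^*(U)\le K]\,x^*(V_\tau)\big]-\mathbf E\big[g\,x(V_\tau)\big]\ge4\gamma-2\Pr[\mathcal B]\ge3\gamma.\tag{8}$$

*Capping.* Define

$$\theta^*_v=\mathbf E\big[g\,\mathbf 1[v\in V_\tau]\mid\mathcal F,Z^*\big],\qquad\theta'_v=\mathbf E\big[g\,\mathbf 1[v\in V_\tau,\ x^*(U)\le K]\mid\mathcal F,Z^*\big].$$

Since $Z^*$ is independent of $(H,Z)$, we have $\theta_v^*=\theta_v(L^*)$ if $|L^*|\le K$, and $\theta_v^*=0$ otherwise. Inequality (8) reads $\mathbf E\sum_v(x_v^*\theta_v'-x_v\theta_v^*)\ge3\gamma$.

Choose $b\in\tau$. Apply Lemma 5.7 with $A=D\setminus\tau$, taking for $\mathcal S$ the sets that avoid $S_0$ and have $x^*$-mass at most $K$. The hypothesis of the lemma follows from (2).

Suppose that $g>0$, $v\in V_\tau$, and $x^*(U)\le K$. Then $D_H=D$, so $v\in Y\setminus C$. Moreover, $Y$ avoids $S_0$ and is contained in $U$, so $Y\in\mathcal S$. Hence $\theta_v'\le\min\{\theta_v^*,\mu_v\}$, which implies

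$$\min\{\theta_v^*,B\beta\}\ge\theta_v'-\mu_v\mathbf 1[\mu_v>B\beta].$$

Combining this with (8) and Lemma 5.7, we obtain

$$\mathbf E\sum_v(x_v^*-x_v)\min\{\theta_v^*,B\beta\}\ge3\gamma-\frac K{\ln B}=2\gamma.$$

*Success probability.* The sum inside this expectation never exceeds $B\beta k$. It is therefore at least $\gamma$ with probability at least $\gamma/(B\beta k)=2\rho$. In that case $|L^*|\le K$, and

$$\langle w(L^*),\pi^*-\pi\rangle\ge\frac{\gamma}{B\beta\kappa}\ge2\rho.$$

Algorithm 2 tries every possible value of $L^*$ of size at most $K$. With conditional probability at least $1/2$, its estimates of the vectors $w(L)$ are accurate within $\rho/2$ in each coordinate. This changes the inner product by at most $\rho$. Thus Algorithm 2 is a $\rho$-list oracle.

*Undirected networks.* Here $C\cap V$ is a union of connected components of the live graph on $V$. So $\mathcal F$ determines $I(\{u\})$ for every $u\in C\cap V$. The vector $w(L)$ depends on $L$ only through the union of those sets $I(\{u\})\cap D$, $u\in L$, that follow $\tau$ in the order $\prec$. We keep one $L$ for each of the at most $2^m$ values of this union. The list then has constant size. □

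## 6. CONSEQUENCES AND LIMITS

### 6.1 Guarantees for risk measures

**Corollary 6.1.** *Let $\Phi$ be a monotone criterion that can be evaluated in polynomial time on explicitly given distributions. In the setting and time bounds of Theorem 5.1, we can compute one set $S$ of size at most $k$ with the following property. For each fixed $x^*$ allowed by that theorem at accuracy $\epsilon/3$, with probability at least $1-\delta$,*

$$\Phi(R(S))\ge\Phi\big(R(Z(x^*))^{\downarrow\epsilon}\big).$$

*In particular, given $\alpha\in(\epsilon,1)$, we can achieve either one of*

$$\mathrm{VaR}_\alpha(R(S))\ge(1-\epsilon)\max_{|S^*|\le k}\mathrm{VaR}_{\alpha-\epsilon}(R(S^*_{1-1/e})),\tag{9}$$

$$\mathrm{CVaR}_\alpha(R(S))\ge(1-\epsilon)(1-\epsilon/\alpha)\max_{|S^*|\le k}\mathrm{CVaR}_{\alpha-\epsilon}(R(S^*_{1-1/e})).\tag{10}$$

*Proof.* Apply Theorem 5.1 with $\epsilon/3$ and $\delta/2$. For each listed set $S'$, estimate all tail probabilities of $R(S')$ within $\epsilon/3$, with total failure probability $\delta/2$. Let $X_{S'}\ge0$ have the empirical tail probabilities at positive thresholds, lowered by $\epsilon/3$ and truncated at zero.

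Then $R(S')$ dominates $X_{S'}$ for every listed $S'$. For the set supplied by Theorem 5.1, $X_{S'}$ dominates $R(Z(x^*))^{\downarrow\epsilon}$. So it suffices to return the listed set that maximizes $\Phi(X_{S'})$. For (9) and (10), take $x^*$ to be the indicator vector of a maximizer and use (1). □

In the IC model, we can also compare with the optimum before thinning.

**Corollary 6.2.** *Fix $\epsilon\in(0,1/2)$. Consider the directed or undirected IC model and a given threshold $t>0$. Suppose that some $S^*$ of size at most $k$ satisfies $\Pr[R(S^*)<t]\le\alpha$. In the time bounds of Theorem 5.1, with probability at least $1-\delta$, we can find $S$ of size at most $k$ such that*

$$\Pr[R(S)<(1/2-\epsilon)t]\le\sqrt\alpha+\epsilon.$$

*Proof.* If $k$ is bounded by a constant, estimate this probability for every set of size at most $k$ and take the best. Assume now that $k$ is large, and put $\xi=\epsilon/3$.

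For sets $A,A'\subseteq V$, reveal the cascade from $A$ by examining the edges that leave reached vertices. The further vertices reached from $A'$ are reached through unexamined edges outside this cascade. Given what was revealed, their number is therefore dominated by $R(A')$. Hence

$$\Pr[R(A\cup A')<t]\ge\Pr[R(A)<t/2]\cdot\Pr[R(A')<t/2].\tag{11}$$

We apply (11) to two random halves of $S^*$, after setting aside a few heavy seeds as in [8]. The function $h(A)=\mathbf E\min\{2R(A)/t,1\}$ is monotone and submodular, with values in $[0,1]$. Greedily choose $Q\subseteq S^*$ until every marginal gain of $h$ within $S^*$ is at most $\xi^4$. Then $|Q|\le\xi^{-4}$.

Let $u(r)$ equal $1$ for $r\le(1-\xi)t/2$, equal $0$ for $r\ge t/2$, and be linear in between. For $A\subseteq S^*\setminus Q$, put $p(A)=\mathbf E\,u(R(Q\cup A))$. For $v\in A$, we have

$$0\le p(A\setminus\{v\})-p(A)\le\frac{h(Q\cup A)-h((Q\cup A)\setminus\{v\})}{\xi}.$$

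By submodularity, each numerator is at most $\xi^4$, and the numerators sum to at most $1$.

Now let $A$ be a uniformly random subset of $S^*\setminus Q$, and let $A'$ be its complement in $S^*\setminus Q$. The Efron–Stein inequality gives

$$\mathrm{Var}\,p(A)\le\frac12\,\mathbf E\sum_{v\in A}\big(p(A\setminus\{v\})-p(A)\big)^2\le\xi^2.$$

By (11), applied to $Q\cup A$ and $Q\cup A'$, and by the Cauchy–Schwarz inequality,

$$\alpha\ge\mathbf E[p(A)p(A')]\ge(\mathbf E\,p(A))^2-\xi^2.$$

Thus $\mathbf E\,p(A)\le\sqrt\alpha+\xi$.

Let $x^*$ equal $\ln2$ on $S^*\setminus Q$, equal $5\ln(1/\xi)$ on $Q$, and vanish elsewhere. Then $x^*(V)\le k$ for large $k$. The set $Z(x^*)\setminus Q$ is distributed as $A$, and $Z(x^*)$ contains $Q$ with probability at least $1-\xi$. So

$$\Pr[R(Z(x^*))<(1-\xi)t/2]\le\sqrt\alpha+2\xi.$$

Apply Corollary 6.1 with accuracy $\xi$ and $\Phi(X)=\Pr[X\ge(1-\xi)^2t/2]$. The claim follows because $(1-\xi)^2/2\ge1/2-\epsilon$. □

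### 6.2 Hardness

In this subsection, we assume that NP does not have bounded-error randomized quasi-polynomial algorithms. We first show that the thinning rate is optimal.

**Proposition 6.3.** *Under this assumption, for every $p\in(1-1/e,1]$ and $\alpha\in(0,1)$, there is an $\epsilon>0$ with the following property. In the directed IC model, neither (9) nor (10) can be achieved in randomized quasi-polynomial time with $S_p^*$ in place of $S^*_{1-1/e}$.*

*Proof.* We use Feige's theorem [6] in the following form (see also [7]). For every $\zeta>0$, it is NP-hard to distinguish set systems in which $k$ disjoint sets of equal size cover the universe from those in which any $k$ sets cover at most a $1-1/e+\zeta$ fraction of it. We may assume that $k$ exceeds any given constant, since other instances can be solved by enumeration.

Take $\zeta=(p-1+1/e)/4$. Duplicate the elements evenly so that there are $N\ge k/\zeta$ of them. Join each set to its elements by edges of probability $1$. Then $R(S)$ is deterministic and easy to compute.

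In the second case, every seed set has $R(S)\le(1-1/e+2\zeta)N$. In the first case, the cover $S^*$ has $R(S_p^*)\ge N|S_p^*|/k$. For large $k$, the law of large numbers shows that its VaR and CVaR at all levels at least $\alpha/2$ are at least $(p-\zeta)N=(1-1/e+3\zeta)N$. For small $\epsilon$, either guarantee distinguishes the two cases. □

Next, we show that some independence assumption such as (L) is needed. The Small-Set Expansion Hypothesis [16] states that, for every $\zeta>0$, there is a $\nu>0$ for which it is NP-hard to distinguish the following cases for a regular graph on $N$ vertices: some set of $\nu N$ vertices has edge expansion at most $\zeta$, or every such set has edge expansion at least $1-\zeta$.

**Proposition 6.4.** *If this hypothesis also holds, the guarantee of Theorem 5.1 cannot be achieved in randomized quasi-polynomial time for every fixed $\epsilon$ when $H$ is drawn uniformly from an explicit list of digraphs.*

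*Proof.* Take $\zeta=0.1$, $k=\nu N$, and $\epsilon=\nu/10$. Add two blocks of $10N$ new vertices. To generate $H$, choose a uniformly random edge of the regular graph. Join one endpoint to all of the first block, and the other endpoint to all of the second block. No other edges are live.

A set of at most $k$ seeds reaches at least $20N$ vertices if it contains both endpoints, and at most $11N$ vertices otherwise. In the second case, every such set therefore reaches $18N$ vertices with probability at most $0.1\nu$.

In the first case, the thinned nonexpanding set contains both endpoints with probability at least $0.9(1-1/e)^2\nu>0.35\nu$. So some listed set reaches $18N$ vertices with probability at least $0.25\nu$. These probabilities can be computed exactly, which distinguishes the cases. □

## 7. CONCLUSIONS

We showed that, at constant accuracy, a single set of $k$ seeds can match the whole cascade-size distribution of any $k$ seeds thinned at rate $1-1/e$. This gives guarantees for VaR, CVaR, and other monotone criteria without portfolios or extra seeds. The rate is optimal for directed independent cascades under a standard complexity assumption. The proof exchanges seeds one type at a time, and the anti-isolation lemma turns each exchange into a bounded multiplicative weights update.

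Our running time is polynomial only for the undirected IC model. Whether polynomial time suffices for directed networks remains open. The obstacle is that the record does not determine the types of the guessed seeds, so their identities must be enumerated. It would also be valuable to improve the dependence on $\epsilon$, and to treat risk levels that tend to zero with $n$.

## 8. REFERENCES

[1] M. Aizenman and D. J. Barsky. Sharpness of the phase transition in percolation models. *Communications in Mathematical Physics*, 108:489–526, 1987.

[2] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. In *STOC*, 1995.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

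[5] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*, 2011.

[6] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[7] U. Feige and J. Vondrák. The submodular welfare problem with demand queries. *Theory of Computing*, 6:247–290, 2010.

[8] V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. In *FOCS*, 2013.

[9] R. F. Gundy. On the class L log L, martingales, and singular integrals. *Studia Mathematica*, 33:109–118, 1969.

[10] X. He and D. Kempe. Robust influence maximization. In *KDD*, 2016.

[11] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *Theory of Computing*, 11:105–147, 2015.

[12] R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *EC*, 2003.

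[13] T. Maehara. Risk averse submodular utility maximization. *Operations Research Letters*, 43(5):526–529, 2015.

[14] N. Ohsaka and Y. Yoshida. Portfolio optimization for influence spread. In *WWW*, pages 977–985, 2017.

[15] M. Pilipczuk and M. Wahlström. Directed multicut is W[1]-hard, even for four terminal pairs. In *SODA*, 2016. arXiv:1507.02178.

[16] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

[17] G. Schoenebeck and B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.

[18] M. Simpson, L. V. S. Lakshmanan, V. Srinivasan, and A. Thomo. On influence tail bounds in online social networks. In *CIKM*, 2025.

[19] T. Soma and Y. Yoshida. Online risk-averse submodular maximization. arXiv:2105.09838, 2021.

[20] B. Wilder. Risk-sensitive submodular optimization. In *AAAI*, pages 6451–6458, 2018.

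[21] P. Zhang, W. Chen, X. Sun, Y. Wang, and J. Zhang. Minimizing seed set selection with probabilistic coverage guarantee in a social network. In *KDD*, pages 1306–1315, 2014.

[22] L. Zhou and P. Tokekar. An approximation algorithm for risk-averse submodular optimization. arXiv:1807.09358, 2018.
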